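# Multirobot path-aware optimization of subanalytic objectives: reaching a continuum of optima asymptotically as fast as if it were known

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $p$ mobile robots must take a sample within distance $\varepsilon$ of every global maximizer of an unknown function $f$. Suppose that $f$ is continuous and subanalytic, that samples are exact, and that the set $X^*$ of maximizers has dimension $\kappa\ge1$. We give one deterministic strategy that, for every such $f$, needs at most

$$(1+o(1))\,\frac{\sigma_\kappa\,\mathcal H^\kappa(X^*)}{p\,\varepsilon^{\kappa}}+O(\ln(1/\varepsilon))$$

iterations as $\varepsilon\to0$. Here $\mathcal H^\kappa$ is Hausdorff measure and $\sigma_\kappa$ is the Euclidean covering constant. The first term is also a lower bound for a team that knows $f$ in advance. The objective may be nonsmooth, and $X^*$ may have cusps, crossings and components of different dimensions. The main step is an enclosure theorem: for any fixed $\gamma\in(0,1)$, about $\varepsilon^{-\gamma}$ samples determine a superset of $X^*$ with asymptotically the same covering number. The $o(1)$ term depends on $f$, and the controller's computation is not counted. For $\kappa<n$, where $n$ is the dimension of the search space, no deterministic strategy has such a guarantee on all infinitely differentiable objectives.

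*Keywords:* multirobot systems, global optimization, subanalytic sets, level-set mapping, convergence rates

## 1. Introduction

Several mobile robots measure an unknown function $f$ over their operating area. In each iteration, every robot takes one sample and moves a bounded distance. The mission ends when every global maximizer lies within $\varepsilon$ of a sample. This is multirobot path-aware global optimization, as formulated by Sântejudean et al. (n.d.).

Those authors introduce Voronoi Simultaneous Optimistic Optimization (VSOO) and bound its number of iterations in two cases. For constant $f$ their bound is a power of $1/\varepsilon$, and for a few radially symmetric peaks it is logarithmic. They expect other objectives to fall between these cases.

The set of maximizers is often neither finite nor the whole area. It may be the crest of the signal above a cable, or a region where a sensor saturates. It may also be a contour $\{g=c\}$ of a measured field $g$, since this contour maximizes $-|g-c|$. Even a team that knew $f$ would need $\mathcal N(X^*,\varepsilon)/p$ iterations, where $\mathcal N$ is the covering number. Our goal is to determine how much more a team must pay for not knowing $f$.

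### Literature review

Optimistic optimization needs no knowledge of the smoothness of $f$ (Munos, 2011; Bartlett et al., 2019). Its guarantees depend on the number of nearly optimal cells, which can exceed the number of cells meeting $X^*$ by a power of $1/\varepsilon$. Nearly optimal regions also govern the cost of certifying an optimum from a Lipschitz bound (Bachoc et al., 2021a; Zhao, 2026). Level-set approximation over Hölder classes has polynomial worst-case cost (Bachoc et al., 2021b). Zheng et al. (2026) study the identification of nearly optimal regions in simulation optimization.

Given gradients, nearly linear local convergence is known for generic semialgebraic functions (Davis and Jiang, 2022) and for smooth functions with fourth-order growth (Davis et al., 2024). These methods converge to one optimizer. Numerical algebraic geometry describes whole solution sets by slicing them, but it starts from known equations (Sommese and Wampler, 2005). We know of no earlier result that matches the covering bound for a singular set of maximizers using function values alone.

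### Proposed method and contribution

We prove that, for continuous subanalytic objectives with infinitely many maximizers, not knowing $f$ costs nothing to first order. The strategy is called Track, Enclose, Visit (TEV). It first finds a sparse collection of very accurate maximizers. It then extrapolates from them with polynomial patches, and finally covers the extrapolated set.

The difficulty lies near the singularities of $X^*$, where the first phase may find no points. We show that the patches reach these parts of $X^*$. We also show that all the false extrapolations together have a negligible covering number.

We borrow four ideas:

- slicing a solution set to obtain isolated points (Sommese and Wampler, 2005);
- Puiseux extrapolation towards a singular endpoint (Morgan et al., 1992);
- enumerating finite descriptions of search procedures (Levin, 1973);
- bounding a volume by a tame selection and a Jacobian that is polynomial in the parameter, as in the proof of the polynomial Wolff axioms (Katz and Rogers, 2018).

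Section 2 states the problem and Section 3 defines TEV. Section 4 contains the analysis, Section 5 gives examples, and Section 6 concludes.

## 2. Problem statement and preliminaries

Let $X\subset\mathbb R^n$, $n\ge1$, be a known compact convex set with nonempty interior. For $f:X\to\mathbb R$, write $f^*=\max f$ and $X^*=\arg\max f$.

**Assumption 1. Tameness:** *The function $f$ is continuous and its graph is subanalytic.*

**Remark 1.** This class contains continuous semialgebraic functions and functions analytic near a subanalytic $X$. It is closed under sums, products, maxima, minima and roots. We assume no Lipschitz constant, and the robots know nothing about the formula for $f$.

**Assumption 2. Reachability:** *For some $R>0$, a robot at $x$ can move in one step to any point of $X$ within distance $R$ of $x$.*

**Assumption 3. Sampling:** *In each iteration, every robot reports its position and the exact value of $f$ there to a central controller.*

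Any trip in $X$ takes at most $\overline N=\lceil\operatorname{diam}X/R\rceil$ steps. Let $\mathcal N(E,\varepsilon)$ be the least number of closed $\varepsilon$-balls covering $E$. For $E\subset X$, projection onto $X$ allows the centers to be taken in $X$.

Let $N(\varepsilon)$ be the number of iterations after which every point of $X^*$ is within $\varepsilon$ of a sample. Every strategy, even one that knows $f$, satisfies

$$N(\varepsilon)\ge \mathcal N(X^*,\varepsilon)/p. \tag{1}$$

We say *definable* for globally subanalytic. Under Assumption 1, $X$, $f$ and $X^*$ are definable. Put $\kappa=\dim X^*$. We use four standard facts.

**(F1) Tame geometry** (van den Dries and Miller, 1996). Sets given by first-order conditions on definable sets are definable. For any $r$, a definable set splits into finitely many $C^r$ cells, compatibly with other given sets, and given definable maps can be made $C^r$ on each cell. A cell of dimension $j$ projects homeomorphically onto an open subset of some $j$ coordinates. Definable families of nonempty sets have definable selections, and the number of connected components is bounded within a definable family. Definable maps do not increase dimension, and finite-to-one maps preserve it. For nonempty $E$, $\dim(\overline E\setminus E)<\dim E$. Definable null sets are nowhere dense.

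**(F2) Uniform Puiseux expansions** (a consequence of the preparation theorem of Lion and Rolin, 1997). For definable $h(u,t)$ there is an integer $q$ with the following property. For each $u$ and all sufficiently small $t>0$, either $h(u,t)=0$ or $h(u,t)=\sum_{i\ge i_0}c_it^{i/q}$, a convergent series with $c_{i_0}\ne0$ and $|i_0|\le q^2$. In particular, a positive definable function of $t$ is bounded below by a power of $t$ near zero. One that tends to zero is bounded above by a positive power.

**(F3) Uniformization** (Bierstone and Milman, 1988, Theorem 0.1). A compact definable set $E$ of dimension $j$ is the image of a compact analytic manifold of dimension $j$ under an analytic map. Hence it is a finite union of sets $\varphi([-1,1]^j)$, where each $\varphi$ is analytic near $[-2,2]^j$ and takes values in $E$.

**(F4) Covering numbers.** Let $\kappa\ge1$ and $\sigma_\kappa=\lim_{\varepsilon\to0}\varepsilon^\kappa\mathcal N([0,1]^\kappa,\varepsilon)>0$. Every compact definable set $E$ of dimension at most $\kappa$ satisfies

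$$\lim_{\varepsilon\to0}\varepsilon^\kappa\mathcal N(E,\varepsilon)=\sigma_\kappa\mathcal H^\kappa(E)<\infty .$$

Indeed, $E$ is rectifiable by (F3), so its Minkowski content equals $\mathcal H^\kappa(E)$ (Federer, 1969, 3.2.39). The limit follows by exhausting $E$ with disjoint, nearly flat graphs over cubes; see Anderson et al. (2022).

## 3. TEV algorithm

The inputs are an accuracy $\varepsilon\le1/8$ and any fixed $\gamma\in(0,1)$. Throughout, $L=\ln(1/\varepsilon)$ and $I=[-1,1]^n$.

### 3.1. Trackers

We first extend $f$ beyond $X$. Fix an interior point $x_0$, and set

$$\mu(x)=\min\{\lambda\ge0: x-x_0\in\lambda(X-x_0)\},\qquad \Phi(x)=x_0+\frac{x-x_0}{\max\{1,\mu(x)\}^2}.$$

The map $\Phi$ is definable and locally Lipschitz. It is the identity on $X$ and sends $\mathbb R^n\setminus X$ into the interior of $X$. We extend $f$ as $f\circ\Phi$, so evaluating $f$ at $x$ means sampling at $\Phi(x)$.

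A tracker works in a *slice*, where $j$ coordinates are fixed at a rational vector $u$. If $j=n$, it just samples that point. Otherwise, let $y\in\mathbb R^\nu$, $\nu=n-j$, be the free coordinates, and put $g(y)=f(u,y)$.

The tracker tries to place a small stencil on a level set of $g$. Binary words of length less than $\nu$ are called *nodes*, and there are $d=2^\nu-1$ of them. A node $v$ of length $i$ has a height $z_v$, a gap $\ell_v$ and a linear form

$$a_v(y)=y_{i+1}+\sum_{l>i+1}\alpha_{v,l}\,y_l .$$

For each word $w$ of length $\nu$, define the point $P_w$ by

$$a_v(P_w)=z_v+b\,\ell_v\quad\text{whenever $vb$ is a prefix of $w$},\quad b\in\{0,1\}. \tag{2}$$

The system is unitriangular, so $P_w$ is polynomial in $(z,\ell,\alpha)$ and affine in $z$. For $\nu=2$, the stencil has two points on each of two parallel lines.

List the nodes by nondecreasing length. The *shape* $\tau\in\mathbb R^e$ consists of an auxiliary first entry $\tau_1$, followed by $\ell_v$ and then the entries of $\alpha_v$ for each node in turn. Define

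$$F(z,\tau)=\big(g(P_w)-g(P_{0\cdots0})\big)_{w\ne0\cdots0}\in\mathbb R^d .$$

A tracker is specified by its slice, positive integers $K,m,q$, a rational scale $t\in(0,1)$, and guesses $z^1,\dots,z^D\in\mathbb Q^d$, where $D=16mq$. Write $F_t(z)=F\big(z,(t,t^K,t^{K^2},\dots)\big)$. The tracker repeats the following *stage*.

1. Put $t_i=t\,(i/D)^q$ for $i=1,\dots,D$.
2. Update each $z^i$ by four Newton steps for $F_{t_i}=0$. Approximate the Jacobian by forward differences with increment $\rho$. Start with $\rho=t_i^{6m}$ and replace $\rho$ by $\rho^{3/2}$ after each step. Stop if the difference matrix is singular.
3. Interpolate the updated $z^i$ at the points $t_i^{1/q}$ by a polynomial map of degree less than $D$.
4. Replace $t$ by $t^2$. The new guesses are the values of the interpolant at the new points $t_i^{1/q}$.

A stage takes $4D(d+1)2^\nu$ samples. Each tracker has a finite binary description, and we number the trackers in order of description length.

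### 3.2. Enclosure by polynomial patches

Run the first $\lceil\varepsilon^{-\gamma}\rceil$ trackers for at most $\lceil L\rceil$ samples each. Let $Y$ consist of those sampled points whose values are within $\varepsilon^L$ of the best value found.

Call $T\subset I$ *$h$-dense* if every point of $I$ is within distance $h$ of a point of $T$. An *$r$-patch* is a polynomial map $\psi:I\to\mathbb R^n$ of degree at most $r$ with $\operatorname{diam}\psi(I)\le\varepsilon^{1/r}$. It is *supported* if

$$\{s\in I:\operatorname{dist}(\psi(s),Y)\le\varepsilon^2\}\quad\text{is $(1/L)$-dense.}$$

Define the increasing sequence of sets

$$H_r=X\cap\{\psi(0):\psi\text{ is a supported $r$-patch}\}.$$

The degree $r$ is chosen from the data. Let $\hat\kappa$ be an integer nearest to $\ln\mathcal N(Y,1/L)/\ln L$, and put $\widehat{\mathcal N}=\mathcal N(Y,1/L)\,(L\varepsilon)^{-\hat\kappa}$. Set $Z=H_r$ for the largest positive integer $r\le L$ such that

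$$\mathcal N(H_r,\varepsilon)\le(1+1/r)\,\widehat{\mathcal N}. \tag{3}$$

If there is no such $r$, set $Z=Y$.

### 3.3. Overall TEV method

Fix a partition of $X$ into $N_R$ pieces of diameter at most $R$.

**Algorithm 1: TEV**

1. *Track.* Assign the first $\lceil\varepsilon^{-\gamma}\rceil$ trackers cyclically to the robots. Each robot runs its trackers in order, for at most $\lceil L\rceil$ samples each.
2. *Enclose.* Compute $Y$ and $Z$.
3. *Visit.* Choose a smallest $\varepsilon$-cover of $Z$ with centers in $X$, and sort the centers by piece. Split the list into $p$ consecutive blocks of nearly equal size. Each robot visits one block.

Samples taken in transit are not used to compute $Y$. Thus $Z$ does not depend on $p$ or on the starting positions.

## 4. Convergence analysis

Section 4.1 shows that $Y$ is accurate and well distributed. Section 4.2 proves the enclosure theorem, and Section 4.3 derives the rate. Assumptions 1–3 hold except in Theorem 3. Constants and thresholds may depend on $f$, $X$, $R$ and $\gamma$, but never on $p$.

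### 4.1. Accuracy and distribution of the tracked points

For an integer $K\ge2$ and $\delta\in(0,1)$, define the *cusp*

$$C(K,\delta)=\{\tau\in\mathbb R^e:\ 0<\tau_1<\delta,\ \ 0<\tau_{i+1}\le\tau_i^K\ \text{ for } i<e\}.$$

Every cusp has interior points, and the intersection of two cusps is a cusp.

**Lemma 1.** *Let $(G_u)$ be a definable family of subsets of $\mathbb R^e$. There is an integer $K$ such that each $G_u$ contains or avoids $C(K,\delta)$ for some $\delta=\delta(u)$.*

*Proof.* We use induction on $e$. For $e=1$, each $G_u$ is a finite union of points and intervals.

Assume the statement for $e$, and let $h(u,\tau)>0$ be definable. By (F2), there is a fixed $K'$ such that $h>\tau_e^{K'}$ whenever $\tau_e$ is small enough given the other variables. The set where this inequality holds meets every cusp. By the induction hypothesis, it contains a cusp whose exponent is independent of $u$.

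Now let $G_u\subset\mathbb R^{e+1}$. For each $\tau\in\mathbb R^e$, the fiber of $G_u$ over $\tau$ contains or avoids an interval $(0,h(u,\tau))$, with $h$ positive and definable. By the induction hypothesis, the same alternative holds throughout a cusp. Intersecting it with a cusp on which $h>\tau_e^{K'}$, and taking the largest exponent, proves the statement for $e+1$. □

Call $z$ a *regular solution* for $\tau$ if $F(z,\tau)=0$, the map $F(\cdot,\tau)$ is $C^2$ near $z$, and $D_zF(z,\tau)$ is invertible.

**Lemma 2.** *Let $g:\mathbb R^\nu\to\mathbb R$ be continuous and definable, with a strict local maximum at $y^*$. Every cusp contains a shape $\tau$ that has a regular solution with $\|P_w-y^*\|\le\tau_1$ for all $w$.*

*Proof.* Let $\Lambda_w$ be the line given by the first $\nu-1$ equations for $P_w$ in (2). Call a stencil *admissible* if all $g(P_w)$ equal one value $\lambda$, and each $P_w$ is a boundary point of $\{g=\lambda\}\cap\Lambda_w$ within $\Lambda_w$.

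*Step 1: every cusp $C(K,\delta)$ contains the shape of an admissible stencil lying within $\tau_1$ of $y^*$.*

Take $0<\tau_1<\delta$. Inside a small open ball around $y^*$, the open set $A_\emptyset=\{g>\lambda\}$ shrinks to $y^*$ as $\lambda\uparrow g(y^*)$. Each further node will receive the set

$$A_{vb}=A_v\cap\{a_v=z_v+b\ell_v\}.$$

For $|v|=i$, the set $A_v$ is open in an affine subspace with coordinates $y_{i+1},\dots,y_\nu$. When it is nonempty, three observations apply.

- There is $\beta_v>0$ such that $a_v$ varies by at least $3\beta_v$ on $A_v$, whatever $\alpha_v$ is. To see this, vary only the coordinate $y_{i+1}$.
- For almost every $\alpha_v$, the form $a_v$ has a unique maximizer and a unique minimizer on $\overline{A_v}$. Indeed, its maximum is convex in $\alpha_v$, and at a point of differentiability the gradient determines the maximizer. The minimum is treated in the same way.
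- For such $\alpha_v$, nonempty slices exist at heights arbitrarily close to either extreme, and their diameters tend to zero.

We always take $z_v$ within $\beta_v$ of the minimum, $z_v+\ell_v$ within $\beta_v$ of the maximum, and the entries of $\alpha_v$ in $(0,1)$. Whatever the exact heights, this gives

$$\beta_v\le\ell_v\le\sqrt\nu\,\operatorname{diam}A_v .$$

Treat the nodes in their listed order. At the turn of $v$, we already have a positive lower bound $\beta$ on the entry of $\tau$ preceding $\ell_v$. Choose $A_v$, through $\lambda$ if $v=\emptyset$ and through its height otherwise, so that $\sqrt\nu\operatorname{diam}A_v\le\beta^K$. Then choose a generic $\alpha_v$ with first entry below $\beta_v^K$ and each later entry below the $K$th power of its predecessor. If $|v|=\nu-1$, take $z_v$ and $z_v+\ell_v$ to be the two extremes themselves.

The resulting shape lies in $C(K,\delta)$. Each $P_w$ is an extreme endpoint of $A_\emptyset\cap\Lambda_w$. Hence $g(P_w)=\lambda$, the stencil is admissible, and $\|P_w-y^*\|\le\tau_1$.

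*Step 2: for almost every shape, all admissible stencils give regular solutions.*

Fix $\alpha$, and let $\Sigma\subset\mathbb R^{2d}$ be the set of admissible $(z,\ell)$. Consider

$$\Pi:\Sigma\to\mathbb R^d,\qquad \Pi(z,\ell)=\big(\lambda,\ (z_v,z_v+\ell_v)_{|v|<\nu-1}\big).$$

Its value determines $\lambda$ and all the lines $\Lambda_w$. A definable subset of a line has finitely many boundary points, so $\Pi$ is finite-to-one.

Let $\Psi_w:\mathbb R^\nu\to\mathbb R^\nu$ have as components $g$ and the $\nu-1$ forms defining $\Lambda_w$. Let $\Omega_w$ be the closed set where $g$ is not locally $C^2$ or $D\Psi_w$ is singular. By (F1) and Sard's theorem, $\dim\Psi_w(\Omega_w)<\nu$. The vector $\Psi_w(P_w)$ consists of $\nu$ of the coordinates of $\Pi$. Therefore the subset of $\Sigma$ where some $P_w\in\Omega_w$ has dimension less than $d$, and its gap vectors $\ell$ form a null set.

Where no $P_w$ lies in $\Omega_w$, the derivative of $g$ along $\Lambda_w$ is nonzero at $P_w$. By varying the last height in (2), each $P_w$ can be moved along $\Lambda_w$ independently of the other points. So $F$ has rank $d$ as a function of $(z,\ell)$, and its zero set there is a $C^2$ manifold of dimension $d$. By Sard's theorem, almost every $\ell$ is a regular value of the projection of this manifold onto the gaps. For such $\ell$, the kernel of $DF$ contains no nonzero vector with zero gap component. Thus $D_zF$ is invertible.

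By Fubini's theorem, the exceptional shapes form a definable null set. By Lemma 1, this set avoids some cusp. Apply Step 1 to the intersection of that cusp with the given one. □

**Lemma 3.** *Let $(g_u)_{u\in U}$ be a definable family of continuous functions on $\mathbb R^\nu$. Let $y^*(u)$ be a bounded definable choice of strict local maximizers. There are integers $K,m,q$ and a definable $t_0:U\to(0,1/2]$ with the following property. For each $u$ and each integer $M\ge1/t_0(u)$, there are uniformly bounded guesses in $M^{-7m-1}\mathbb Z^d$ such that the tracker started at scale $1/M$ never stops. In its stage of scale $t$, it evaluates a point within $2t$ of $y^*(u)$.*

*Proof.* By Lemmas 1 and 2, one integer $K$ has the following property. For each $u$ and all small $t$, the equation $F_t=0$ has a regular solution $z(t)$ whose stencil lies within $t$ of $y^*(u)$. Choose $z(t)$ definably in $(u,t)$. It is uniformly bounded.

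By (F2), there are $m$ and $q$, independent of $u$, such that the following hold for $t\le t_0(u)$, where $t_0$ is positive and definable.

(a) The map $F_t$ is $C^2$ on the ball of radius $t^m$ around $z(t)$, with $\|D^2F_t\|\le t^{-m}$ there. Also $\|DF_t(z(t))^{-1}\|\le t^{-m}$.

(b) A polynomial map $Q_u$ of degree less than $D=16mq$ satisfies $\|z(t)-Q_u(t^{1/q})\|\le t^{15m}$.

We decrease $t_0$ below any constants needed in the rest of the proof. We claim that each stage preserves the invariant

$$\|z^i-z(t_i)\|\le t^{7m},\qquad i=1,\dots,D. \tag{4}$$

Rounding the $z(t_i)$ gives initial guesses satisfying (4).

Consider a Newton step at $s=t_i$ from a point $z$ with $\|z-z(s)\|\le\rho\le s^{6m}$. This holds at the first step, since $t^{7m}\le t_i^{6m}$ for small $t$. Let $A=DF_s(z(s))$ and let $\hat A$ be the difference matrix. By (a),

$$\|\hat A-A\|\le Cs^{-m}\rho,\qquad\|\hat A^{-1}\|\le2s^{-m},\qquad\|F_s(z)-A(z-z(s))\|\le Cs^{-m}\rho^2 .$$

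The new error is therefore at most $C's^{-2m}\rho^2\le\rho^{3/2}$. After four steps it is at most $t^{30m}$.

The interpolated data thus differ from $Q_u$ by at most $2t^{15m}$. The interpolation points are equally spaced in $[0,t^{1/q}]$, so the interpolant differs from $Q_u$ by at most $C_Dt^{15m}$ on that interval. By (b), the new guesses have error at most $t^{14m}=(t^2)^{7m}$. This is (4) at the next scale.

Finally, (4) places the first stencil of a stage within $t+Ct^{7m}\le2t$ of $y^*(u)$. □

The next lemma shows that $Y$ is dense in the parameters of a uniformization of $X^*$. This is the form of density that permits extrapolation into the singularities.

**Lemma 4.** *There are $a\in(0,1)$ and finitely many analytic maps $\varphi:[-2,2]^n\to X^*$ such that the sets $\varphi(I)$ cover $X^*$ and the following hold for all small $\varepsilon$.*

*(i) Every point of $Y$ is within $\varepsilon^2$ of $X^*$.*

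*(ii) For each $\varphi$, every ball of radius $\varepsilon^{2a}$ in $[-2,2]^n$ contains a point $s$ with $\operatorname{dist}(\varphi(s),Y)\le\varepsilon^3$.*

*Proof.* Decompose $X^*$ into cells compatible with $\partial X$. For a cell $S$, let $S^\circ$ be the set of its points near which $X^*$ coincides with $S$. The union of the sets $S^\circ$ is dense in $X^*$. Indeed, in a nonempty relatively open subset of $X^*$, take a cell of largest dimension meeting that subset and remove the frontiers of the other cells meeting it.

Fix a nonempty $S^\circ$ of dimension $j$. A coordinate projection $\pi$, injective on $S$, maps $S^\circ$ homeomorphically onto an open set $U\subset\mathbb R^j$.

Each $x\in S^\circ$ is a strict local maximizer of the extended $f$ on its slice. To see this, let $x'$ be a nearby point of the slice with value $f^*$. Then $\Phi(x')\in S$. If $x'\in X$, injectivity of $\pi$ gives $x'=x$. If $x'\notin X$, then $x\in\partial X$ and hence $S\subset\partial X$. This is impossible, because $\Phi(x')$ is interior.

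Lemma 3 therefore applies to these slices and gives a function $t_0$ on $U$. If $j=n$, set $t_0=1/2$.

If $j=0$, use a constant map $\varphi$ and one fixed tracker. If $j\ge1$, apply (F3) to $\overline{S^\circ}$ and discard the maps for which $\det D(\pi\circ\varphi)$ vanishes identically. The discarded images have null projections. The remaining sets $\varphi([-1,1]^j)$ thus cover a dense subset of $S^\circ$, and by compactness they cover $\overline{S^\circ}$.

Fix a remaining $\varphi$. The map $\pi\circ\varphi$ is a local diffeomorphism on a dense open set. Both $\pi(\overline{S^\circ}\setminus S^\circ)$ and the set of discontinuities of $t_0$ are nowhere dense. So for each ball $B\subset[-2,2]^j$ there is $b\in(0,1]$ such that

$$\pi(\varphi(B)\cap S^\circ)\ \text{ contains a closed cube of side $b$ on which } t_0\ge b. \tag{5}$$

For a given $\rho$, one $b$ works for all balls of radius $\rho$, since each contains one of finitely many fixed balls of radius $\rho/2$. The supremum of these $b$ is a positive definable function of $\rho$. By (F2), for small $\rho$ we may take $b=1/M$ with an integer $M\le\rho^{-C}$.

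The cube in (5) then contains some $u\in M^{-1}\mathbb Z^j$, and the point of $S^\circ$ above $u$ is $\varphi(s)$ for some $s\in B$. Lemma 3 gives a tracker converging to this point; if $j=n$, a tracker samples it directly. The tracker's description has $O(\ln M)$ bits, so its index is at most $\rho^{-C'}$.

Choose $a\in(0,1)$ with $2aC'\le\gamma$ for all the finitely many cells and maps, and put $\rho=\varepsilon^{2a}$. Then TEV runs all these trackers. Each has a bounded number of samples per stage, so it completes at least a constant multiple of $L$ stages. The scale is squared at every stage. Hence the tracker takes a sample within $\exp(-\varepsilon^{-c})$ of $\varphi(s)$, for a fixed $c>0$.

By (F2), the modulus of continuity of $f$ is bounded by a positive power near zero. These samples therefore have values at least $f^*-\varepsilon^L$, and they belong to $Y$. Adding dummy variables, so that each $\varphi$ has $n$ arguments, gives (ii).

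It also follows that $f\ge f^*-2\varepsilon^L$ on $Y$. The definable function $t\mapsto\max\{\operatorname{dist}(x,X^*):x\in X,\ f(x)\ge f^*-t\}$ tends to zero with $t$. By (F2) it is bounded by a positive power of $t$, which gives (i). □

### 4.2. Tight enclosure of all maximizers

**Lemma 5.** *Let $\mathcal T$ be a definable family of subsets of $I$, and fix a degree bound. There are $h,c>0$ such that every $h$-dense $T\in\mathcal T$ and every polynomial $Q$ within the degree bound satisfy*

$$\int_T|Q(s)|\,ds\ge c\,|Q(0)|.$$

*Proof.* Thicken $T$ by $[-h,h]$, $h\le1$, along each coordinate axis in turn. The intermediate sets belong to definable families, so each meets every line in a bounded number of intervals. Each thickening therefore adds volume $O(h)$. If $T$ is $h$-dense, the final set contains $I$. Hence $\operatorname{vol}T\ge2^n-O(h)\ge1$ for small $h$.

Normalize $Q$ by $\max_I|Q|=1$. The normalized polynomials form a compact set, and each has a null zero set. So there is $c>0$ with $\operatorname{vol}\{s\in I:|Q(s)|\le2c\}\le1/2$ for all of them. The integral over $T$ is then at least $c$. □

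**Theorem 1. Tight enclosure:** *Let $\kappa\ge1$ and $\gamma\in(0,1)$. The set $Z$, computed from at most $\lceil\varepsilon^{-\gamma}\rceil\lceil L\rceil$ samples, contains $X^*$ for all sufficiently small $\varepsilon$. Moreover,*

$$\lim_{\varepsilon\to0}\frac{\mathcal N(Z,\varepsilon)}{\mathcal N(X^*,\varepsilon)}=1 .$$

*Proof. Step 1: some fixed degree reaches every maximizer.*

Take an integer $r_0>3/a$. Write any $x\in X^*$ as $\varphi(y)$ with $y\in I$, as in Lemma 4. Let $\psi$ be the Taylor polynomial of degree $r_0$ at zero of

$$s\mapsto\varphi(y+\varepsilon^as).$$

Then $\psi(0)=x$. Uniformly in $x$, the approximation error on $I$ is $O(\varepsilon^3)$, and $\operatorname{diam}\psi(I)=O(\varepsilon^a)\le\varepsilon^{1/r_0}$.

By Lemma 4(ii), every ball of radius $\varepsilon^a$ in $I$ contains a point $s$ with $\operatorname{dist}(\psi(s),Y)\le\varepsilon^2$. Since $\varepsilon^a=o(1/L)$, the patch is supported. Thus, for small $\varepsilon$,

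$$X^*\subset H_r\quad\text{for all } r\ge r_0. \tag{6}$$

In the next two steps, fix any $r\ge1$. Let $X_{\rm s}$ be the set of points of $X^*$ near which $X^*$ is not a $\kappa$-dimensional $C^{3r}$ submanifold. By (F1), it is compact and definable, of dimension less than $\kappa$. For $\delta>0$, split $H_r$ into

$$H^{\rm near}=\{x\in H_r:\operatorname{dist}(x,X_{\rm s})\le\delta\},\qquad H^{\rm far}=H_r\setminus H^{\rm near}.$$

By Lemma 4(i), every supported patch has the property that

$$\{s\in I:\operatorname{dist}(\psi(s),X^*)\le2\varepsilon^2\}\quad\text{is $(1/L)$-dense.} \tag{7}$$

*Step 2: away from $X_{\rm s}$, extrapolation is accurate.*

Let $x=\psi(0)\in H^{\rm far}$. For small $\varepsilon$, the whole patch is close to one point of the compact set $\{x'\in X^*:\operatorname{dist}(x',X_{\rm s})\ge\delta/2\}$. If $\kappa=n$, this already gives $x\in X^*$.

Otherwise, cover that compact set by finitely many balls. In each, $X^*$ is the zero set of a $C^{3r}$ submersion $G$ with bounded derivatives, and $\|G\|$ is comparable to the distance from $X^*$. For small $\varepsilon$, the patch lies in one such ball.

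Expand $G$ at $x$ to order $3r-1$. Since $\operatorname{diam}\psi(I)\le\varepsilon^{1/r}$, we obtain

$$G(\psi(s))=Q(s)+O(\varepsilon^3),$$

where $Q$ is a polynomial map of degree at most $3r^2$ with $Q(0)=G(x)$. On the set in (7), $Q=O(\varepsilon^2)$. These sets form a definable family, so Lemma 5 gives $Q(0)=O(\varepsilon^2)$. Hence $\operatorname{dist}(x,X^*)\le C_{r,\delta}\,\varepsilon^2$, and

$$\mathcal N(H^{\rm far},\varepsilon)\le\mathcal N(X^*,\varepsilon-C_{r,\delta}\,\varepsilon^2). \tag{8}$$

*Step 3: near $X_{\rm s}$, the extrapolations occupy little volume.*

Here a single patch may leave $X^*$ by much more than $\varepsilon$, so we bound all the patches together. Put

$$E_\delta=\{x\in X^*:\operatorname{dist}(x,X_{\rm s})\le2\delta\},\qquad W=\{x\in\mathbb R^n:\operatorname{dist}(x,E_\delta)\le2\varepsilon\}.$$

For a polynomial map $\psi$ of degree at most $r$, let $T(\psi)=\{s\in I:\psi(s)\in W\}$. These sets form one definable family, with parameters $(\psi,\varepsilon,\delta)$. Let $h,c$ be the constants of Lemma 5 for this family and the degree bound $nr$. Define

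$$V=\{\psi(0):\ \deg\psi\le r,\ T(\psi)\text{ is $h$-dense}\}.$$

For small $\varepsilon$, the set $V$ contains the $\varepsilon$-neighborhood of $H^{\rm near}$. Indeed, translate a supported patch with $\psi(0)\in H^{\rm near}$ by at most $\varepsilon$. The patch has diameter at most $\varepsilon^{1/r}$, so the points of $X^*$ that it approaches in (7) belong to $E_\delta$. The translated patch therefore lies in $W$ on a $(1/L)$-dense set of parameters.

For each $x\in V$, choose a witness $\psi_x$ with $\psi_x(0)=x$, definably in $(x,\varepsilon,\delta)$. Its coefficients are $C^1$ in $x$ on a definable open set $V'\subset V$ with $V\setminus V'$ null. On $V'$, put

$$J(x,s)=\det D_x\big(\psi_x(s)\big).$$

This is a polynomial in $s$ of degree at most $nr$, and $J(x,0)=1$. Lemma 5 gives

$$\int_{T(\psi_x)}|J(x,s)|\,ds\ge c\qquad\text{for all }x\in V'. \tag{9}$$

Now fix $s$ and consider the map $x\mapsto\psi_x(s)$. Points where $J(x,s)\ne0$ are isolated in their fibers. By (F1), a fiber has at most $B_r$ isolated points, where $B_r$ is independent of $s$, $\varepsilon$ and $\delta$. The area formula yields

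$$\int_{\{x\in V':\,\psi_x(s)\in W\}}|J(x,s)|\,dx\le B_r\operatorname{vol}W .$$

Integrating over $s\in I$ and using (9), we get

$$c\operatorname{vol}V\le2^nB_r\operatorname{vol}W .$$

The set $W$ is covered by $\mathcal N(E_\delta,\varepsilon)$ balls of radius $3\varepsilon$. A maximal $\varepsilon$-separated subset of $H^{\rm near}$ gives at least $\mathcal N(H^{\rm near},\varepsilon)$ disjoint open balls of radius $\varepsilon/2$ in $V$. Consequently,

$$\mathcal N(H^{\rm near},\varepsilon)\le C_r\,\mathcal N(E_\delta,\varepsilon), \tag{10}$$

with $C_r$ independent of $\delta$.

Combining (8), (10) and (F4) gives

$$\limsup_{\varepsilon\to0}\varepsilon^\kappa\mathcal N(H_r,\varepsilon)\le\sigma_\kappa\mathcal H^\kappa(X^*)+C_r\sigma_\kappa\mathcal H^\kappa(E_\delta).$$

As $\delta\downarrow0$, the measure $\mathcal H^\kappa(E_\delta)$ decreases to $\mathcal H^\kappa(X_{\rm s})=0$. Since $\mathcal H^\kappa(X^*)>0$, every fixed $r$ satisfies

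$$\limsup_{\varepsilon\to0}\frac{\mathcal N(H_r,\varepsilon)}{\mathcal N(X^*,\varepsilon)}\le1. \tag{11}$$

*Step 4: the degree selection is correct.*

By Lemma 4, the Hausdorff distance between $Y$ and $X^*$ is $o(1/L)$. Hence (F4) gives

$$\mathcal N(Y,1/L)=(1+o(1))\,\sigma_\kappa\mathcal H^\kappa(X^*)L^\kappa .$$

It follows that $\hat\kappa=\kappa$ for small $\varepsilon$, and that $\widehat{\mathcal N}/\mathcal N(X^*,\varepsilon)\to1$.

By (11), every fixed $r$ eventually passes test (3). The selected degree therefore tends to infinity. Then (6) gives $X^*\subset Z$, and (3) gives $\mathcal N(Z,\varepsilon)\le(1+o(1))\,\mathcal N(X^*,\varepsilon)$. □

### 4.3. Exact asymptotic rate

**Theorem 2. Convergence rate of TEV:** *Under Assumptions 1–3, let $\kappa=\dim X^*\ge1$. As $\varepsilon\to0$, TEV satisfies*

$$\frac{\mathcal N(X^*,\varepsilon)}{p}\ \le\ N(\varepsilon)\ \le\ (1+o(1))\,\frac{\mathcal N(X^*,\varepsilon)}{p}+2\overline N\ln\frac1\varepsilon ,$$

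*uniformly in $p$ and in the starting positions. If $p$ is fixed, or more generally if $p=o\big(\varepsilon^{-\kappa}/\ln(1/\varepsilon)\big)$, then*

$$\lim_{\varepsilon\to0}\ p\,\varepsilon^\kappa N(\varepsilon)=\sigma_\kappa\,\mathcal H^\kappa(X^*).$$

*No strategy achieves a smaller constant, even with knowledge of $f$.*

*Proof.* Each tracker sample costs at most $\overline N$ steps. The tracking phase therefore takes at most

$$\overline N\lceil L\rceil\big(1+\lceil\varepsilon^{-\gamma}\rceil/p\big)$$

steps.

In the visiting phase, consecutive targets in one piece are a single step apart. Each robot begins work in a new piece at most $N_R$ times. This phase takes at most $\mathcal N(Z,\varepsilon)/p+1+N_R\overline N$ steps.

By Theorem 1, the visits cover $X^*$, and $\mathcal N(Z,\varepsilon)=(1+o(1))\,\mathcal N(X^*,\varepsilon)$. Since $\gamma<1\le\kappa$, we have $L\varepsilon^{-\gamma}=o(\mathcal N(X^*,\varepsilon))$. The terms not divided by $p$ total at most $2\overline NL$ for small $\varepsilon$. This proves the upper bound. The other claims follow from (1) and (F4). □

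**Remark 2.** The proof bounds the duration of the whole run. So if $\varepsilon$ is not given in advance, one can run TEV with accuracies $2^{-3},2^{-4},\dots$ in turn. For fixed $p$, summing the geometric series shows that this loses a factor of at most $2^{\kappa+1}+o(1)$.

**Remark 3.** If $X^*$ is finite, the first phase suffices. The proof of Lemma 4 assigns one fixed tracker to each maximizer, so $N(\varepsilon)=O(\ln(1/\varepsilon))$. We do not claim that this is optimal.

The last result shows that smoothness cannot replace Assumption 1. Its proof is the usual hidden-bump argument, repeated at many scales.

**Theorem 3. Failure for smooth objectives:** *Fix $p$, a deterministic strategy that may depend on $\varepsilon$, and a compact set $E\subsetneq X$. There is a $C^\infty$ objective whose maximizers are the points of $E$ and one further point, and for which $N(\varepsilon)>\varepsilon^{-n}/\ln(1/\varepsilon)$ along a sequence $\varepsilon\to0$.*

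*Proof.* Take a closed ball $B_0\subset X\setminus E$ of radius $\varepsilon_0<1$. Choose $\varepsilon_j\downarrow0$ rapidly, and put $N_j=\lfloor\varepsilon_j^{-n}/\ln(1/\varepsilon_j)\rfloor$. We require that any $pN_j$ points miss some ball of radius $3\varepsilon_j$ inside any given ball of radius $\varepsilon_{j-1}$. A packing argument shows that this is possible.

Put $\delta_j=\exp(-1/\varepsilon_j)$. Let $f_1\le0$ be smooth, vanish exactly on $E$, and equal $-\delta_1$ on $B_0$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius two.

Suppose $f_j=-\delta_j$ on $B_{j-1}$. Run the strategy on $f_j$ with accuracy $\varepsilon_j$ for $N_j$ iterations. Choose an unsampled ball of radius $3\varepsilon_j$ in $B_{j-1}$, with center $c_j$. Let $B_j$ be the concentric closed ball of radius $\varepsilon_j$, and set

$$f_{j+1}(x)=f_j(x)+(\delta_j-\delta_{j+1})\,\chi\big((x-c_j)/\varepsilon_j\big).$$

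The sequence converges with all derivatives to a function $f\le0$. This function vanishes exactly on $E$ and at the common point of the balls $B_j$. It agrees with $f_j$ at all samples of the $j$th run, so that run is unchanged on $f$. None of those samples is within $\varepsilon_j$ of the common point. □

## 5. Examples

**Contours and surfaces.** We have $\sigma_1=1/2$ and $\sigma_2=2/\sqrt{27}$ (Kershner, 1939). Let $g$ be a continuous subanalytic field and take $f=-|g-c|$. If $\{g=c\}$ is a curve of total length $\ell$, a fixed team covers all its components in $(1+o(1))\,\ell/(2p\varepsilon)$ iterations. If it is a surface of area $A$, the team needs $(1+o(1))\,2A/(\sqrt{27}\,p\varepsilon^2)$ iterations. The value $c$ need not be regular, and $g-c$ need not change sign.

**A narrowing ridge.** On $X=[0,1]\times[-1,1]$, take

$$f(x)=-\min\{|x_2-\theta(x_1)|,\ x_1^{10}\},$$

where $\theta$ is an unknown analytic function with $|\theta|<1$. The maximizers are the left edge and the graph of $\theta$, of length $\ell$.

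Outside a ridge of half-width $x_1^{10}$, the value of $f$ does not depend on $\theta$. Every point of the strip $x_1\le\varepsilon^{1/10}$ is $\varepsilon$-optimal, so refining all $\varepsilon$-optimal cells to size $\varepsilon$ takes order $\varepsilon^{-19/10}$ samples. With a fixed team, TEV finishes in $(1+o(1))(\ell+2)/(2p\varepsilon)$ iterations.

## 6. Conclusion

For a continuous subanalytic objective with exact samples and infinitely many maximizers, the optimal mission time of a fixed team is determined to first order by the dimension and measure of $X^*$. One strategy attains this time for all such objectives, and it matches a team that knows the objective.

The result is asymptotic for each fixed $f$. TEV does not certify that $\varepsilon$ is already small enough, and the threshold may be extremely small. The enumeration of trackers and the computation of $Z$ are also not designed for implementation. Open questions include whether a practical method such as VSOO can be modified to approach this rate, and what remains true with noisy samples.

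## References

Anderson, A., Reznikov, A., Vlasiuk, O., White, E., 2022. Polarization and covering on sets of low smoothness. Advances in Mathematics 410, 108720.

Bachoc, F., Cesari, T., Gerchinovitz, S., 2021a. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.

Bachoc, F., Cesari, T., Gerchinovitz, S., 2021b. The sample complexity of level set approximation. arXiv:2010.13405.

Bartlett, P. L., Gabillon, V., Valko, M., 2019. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. arXiv:1810.00997.

Bierstone, E., Milman, P. D., 1988. Semianalytic and subanalytic sets. Publications Mathématiques de l'IHÉS 67, 5–42.

Davis, D., Drusvyatskiy, D., Jiang, L., 2024. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.

Davis, D., Jiang, L., 2022. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.

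Federer, H., 1969. Geometric Measure Theory. Springer.

Katz, N. H., Rogers, K. M., 2018. On the polynomial Wolff axioms. Geometric and Functional Analysis 28, 1706–1716.

Kershner, R., 1939. The number of circles covering a set. American Journal of Mathematics 61, 665–671.

Levin, L. A., 1973. Universal sequential search problems. Problems of Information Transmission 9, 265–266.

Lion, J.-M., Rolin, J.-P., 1997. Théorème de préparation pour les fonctions logarithmico-exponentielles. Annales de l'Institut Fourier 47, 859–884.

Morgan, A. P., Sommese, A. J., Wampler, C. W., 1992. A power series method for computing singular solutions to nonlinear analytic systems. Numerische Mathematik 63, 391–409.

Munos, R., 2011. Optimistic optimization of a deterministic function without the knowledge of its smoothness. Advances in Neural Information Processing Systems 24.

Sântejudean, T., Ceapă, M., Herzal, R., Pop, E., Varma, V. S., Morărescu, I.-C., Buşoniu, L., n.d. Multirobot path-aware global optimization. Manuscript.

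Sommese, A. J., Wampler, C. W., 2005. The Numerical Solution of Systems of Polynomials Arising in Engineering and Science. World Scientific.

van den Dries, L., Miller, C., 1996. Geometric categories and o-minimal structures. Duke Mathematical Journal 84, 497–540.

Zhao, R., 2026. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

Zheng, Y., Wang, H., Wang, W., Ng, S. H., 2026. Simultaneous near-optimal region identification in continuous simulation optimization: minimax complexity and adaptive sampling. arXiv:2611.13489.
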